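# A PROJECTION PROOF OF EXPONENTIAL CONVERGENCE FOR A CONSTRAINED LINEAR-QUADRATIC RECEDING HORIZON STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon control replaces one long optimal control problem by a sequence of short ones. Xu and Anitescu studied a version that keeps $L$ controls from each short problem, for time-varying linear-quadratic tracking with polyhedral path constraints. They showed that its error decays exponentially in the horizon length if the data are uniformly bounded, the weights are uniformly positive definite, the relevant active sets satisfy uniform rank and controllability conditions, and $L$ is large enough. We give a short, self-contained proof. With the active set fixed, the solution is given by an orthogonal projector. Optimality makes the blocks of this projector decay forward in time, and self-adjointness then gives the backward decay. The proof covers every lag admitted by the original theorem, with a slightly better rate. A scalar example shows that a controllability hypothesis used in the original proof, but omitted from the statement, cannot be dropped.

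**Key words.** receding horizon control, path constraints, orthogonal projection, decay of sensitivity

**AMS subject classifications.** 49N10, 90C31, 93B45

## 1. Introduction.

Receding horizon control (RHC) is a standard way to handle constraints over a long time interval. One optimizes over a short horizon, applies the beginning of the resulting plan, and repeats from the state reached. Its stability theory is well developed [4, 7, 9]. When the system must follow a time-varying reference, a natural further question is how far the RHC trajectory lies from the optimal trajectory of the whole interval.

Xu and Anitescu [16, Theorem 3.11] answered this question for the problem

$$
\begin{aligned}
\min\quad & \frac12\sum_{k=n_1}^{n_2-1}\Big[u_k^TR_ku_k+(x_{k+1}-d_{k+1})^TQ_{k+1}(x_{k+1}-d_{k+1})\Big]\\
\text{s.t.}\quad & x_{k+1}=A_kx_k+B_ku_k,\qquad x_{n_1}=x^0,\\
& \widetilde P_{k+1}x_{k+1}+\widetilde C_ku_k\ge \widetilde q_k,\qquad n_1\le k<n_2 .
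\end{aligned}
\tag{1.1}
$$

Their strategy uses horizons of length $N$ and keeps $L$ controls from each. They assume bounded data, uniformly positive definite weights, and uniform rank and controllability of the active sets, both for (1.1) and along a segment of subproblems on each horizon. For $L$ large enough, the error is then $O(\rho^{N-L-1})$ with $\rho<1$, uniformly in $[n_1,n_2]$. Their proof derives a constrained Riccati recursion, estimates its coefficients, and reaches the inequality constraints through a theorem on directional derivatives of solution maps.

Several later works treat the underlying decay of sensitivity. Reference [10] extends the Riccati approach to nonlinear problems. References [12, 13] use the decay of inverses of banded matrices [3], applied to the Karush–Kuhn–Tucker (KKT) matrix. This requires uniform bounds on its singular values, which [14] derives from controllability and observability for problems without path constraints. Combining [12] with an extension of [14] is the shortest earlier route that we know, and it expresses the rate through the condition number of the KKT matrix. Related estimates appear in [2, 5] for continuous time and in [6] near a hyperbolic steady state. Reference [8] obtains regret bounds for $L=1$, using a terminal equality constraint and different hypotheses.

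In this work, we prove the theorem of [16] without Riccati equations, bounds on a KKT inverse, or derivatives of solution maps. The key is Proposition 2.4. In the norm defined by the cost, an equality-constrained problem is solved by an orthogonal projector $\Pi$. Comparing the tail of a solution with one competitor gives $\|\Pi_{kj}\|\le\rho^{k-j}$ for $k\ge j$. The case $k<j$, which measures the influence of the future on the present, follows from $\Pi=\Pi^*$. We use only two outside facts [11, Sections 19 and 28]: the KKT conditions are necessary and sufficient for a convex quadratic program with affine constraints, and a linear image of a polyhedron is a polyhedron.

Several ingredients are borrowed. The steering construction, the comparison problems, and the final error recursion come from [16], where the elimination of equality constraints follows [15]. Contraction of the tail cost is a familiar stability argument [4, 17], used in Riccati form in [16]. Cutting a parameter segment into pieces with a fixed active set is standard in parametric programming and serves the same purpose in [12, Lemma 3]. Decay estimates have also long been used to bound orthogonal projectors onto splines [1]. Our contribution is to show that tail contraction and self-adjointness together supply all the decay estimates that the theorem needs.

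Section 2 proves the projection estimate and bounds the solution of (1.1). Section 3 defines the strategy and proves the theorem. Section 4 gives an example concerning the hypotheses, and Section 5 concludes. Appendix A translates our constants into those of [16].

## 2. Path-constrained problem as a projection.

In this section, we view (1.1) as a nearest-point problem. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The following assumption, which combines [16, Assumptions 2.1 and 2.18], is in force throughout.

**ASSUMPTION 2.1.** *The norms of $A_k,B_k,Q_k,R_k,\widetilde P_k,\widetilde C_k,\widetilde q_k,d_k$, and $x^0$ are at most $M$. The weights are symmetric, with $Q_k\succeq\lambda_QI$ and $R_k\succeq\lambda_RI$ for some $\lambda_Q,\lambda_R>0$.*

We call $z_k=(u_{k-1},x_k)$ the *stage* at time $k$. For a sequence $z=(z_{a+1},\dots,z_b)$ on an interval $[a,b]$, define

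$$
|z_k|^2=u_{k-1}^TR_{k-1}u_{k-1}+x_k^TQ_kx_k,\qquad |z|^2=\sum_{k=a+1}^b|z_k|^2 .
$$

Orthogonality refers to the corresponding inner product $\langle\cdot,\cdot\rangle$. A state $\xi$ at time $k$ is identified with the stage $(0,\xi)$, so that $|\xi|^2=\xi^TQ_k\xi$. The objective of (1.1) is then $\frac12|z-d|^2$.

### 2.1. Equality-constrained subproblem.

An *index set* $\mathcal I$ on $[a,b]$ selects some rows of the path constraint at each step $a\le k<b$. Let $P_{k+1}$ and $C_k$ consist of the selected rows of $\widetilde P_{k+1}$ and $\widetilde C_k$. Given an initial state $\xi$, right-hand sides $q=(q_k)$, and any sequence of stages $f$, consider

$$
\begin{aligned}
\min\quad&\tfrac12|z-f|^2\\
\text{s.t.}\quad& x_{k+1}=A_kx_k+B_ku_k,\qquad x_a=\xi,\\
&P_{k+1}x_{k+1}+C_ku_k=q_k,\qquad a\le k<b .
\end{aligned}
\tag{2.1}
$$

By the dynamics, the last constraint reads $E_kx_k+H_ku_k=q_k$, where $E_k=P_{k+1}A_k$ and $H_k=P_{k+1}B_k+C_k$. If $H_k$ has full row rank, put

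$$
G_k=R_k^{-1}H_k^T(H_kR_k^{-1}H_k^T)^{-1},\qquad \hat A_k=A_k-B_kG_kE_k,\qquad \hat B_k=B_k-B_kG_kH_k .
$$

Terms containing $G_k$ are zero when no row is selected. Fix $\lambda_H,\lambda_C>0$ and an integer $t\ge1$.

**DEFINITION 2.2.** *An index set is* regular *on $[a,b]$ if $H_kH_k^T\succeq\lambda_HI$ for $a\le k<b$ and $\Gamma_k\Gamma_k^T\succeq\lambda_CI$ for $a\le k\le b-t$, where*

$$
\Gamma_k=\big[\hat B_{k+t-1},\ \hat A_{k+t-1}\hat B_{k+t-2},\ \dots,\ \hat A_{k+t-1}\cdots\hat A_{k+1}\hat B_k\big].
$$

These are the conditions UDB($\lambda_H$) and UCC($\lambda_C$) of [16]. They pass to subintervals. Below, $c$ denotes a constant that may change from line to line. It depends only on $M,\lambda_Q,\lambda_R,\lambda_H,\lambda_C,t$ and, once that is chosen, on the number $\kappa$ in (2.3).

**LEMMA 2.3.** *If $\mathcal I$ is regular, then for all $\xi$ and $q$, problem (2.1) has a feasible point $w$ with $|w_k|\le c\,(|\xi|+\max_j\|q_j\|)$ for every $k$. If $q=0$, then also $w_k=0$ for $k>a+t$.*

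*Proof.* We have $H_kG_k=I$ and $\|G_k\|\le c$. For any $v_k$, the control

$$
u_k=v_k+G_k(q_k-E_kx_k-H_kv_k)\tag{2.2}
$$

therefore satisfies the path constraint, and it gives $x_{k+1}=\hat A_kx_k+\hat B_kv_k+B_kG_kq_k$.

Cut $[a,b]$ into blocks of $t$ steps, followed by a remainder of fewer than $t$ steps. A block starting at time $l$ ends in the state $\Gamma_lv+g$, where $v=(v_{l+t-1},\dots,v_l)$ and $\|g\|\le c\,(|x_l|+\max_j\|q_j\|)$. The choice $v=-\Gamma_l^T(\Gamma_l\Gamma_l^T)^{-1}g$ makes this state zero and has $\|v\|\le\|g\|/\sqrt{\lambda_C}$. On the remainder, take $v=0$. Each piece starts from $\xi$ or $0$ and has at most $t$ steps, which proves the bound. If $q=0$, everything after the first block vanishes. ∎

A *continuation* of a state $\xi$ from time $k$ is a feasible point of (2.1) on $[k,b]$ with $x_k=\xi$ and $q=0$. By Lemma 2.3 there is a constant $\kappa>1$, independent of the interval and of the regular index set, such that every state $\xi$ at every time has a continuation $w$ with

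$$
|\xi|^2+|w|^2\le\kappa^2|\xi|^2. \tag{2.3}
$$

Fix any $\kappa>1$ that has this property for the regular index sets in use, and set

$$
\rho=\sqrt{1-\kappa^{-2}}\in(0,1).
$$

**PROPOSITION 2.4.** *If $\mathcal I$ is regular and $q=0$, then the solution $z$ of (2.1) satisfies*

$$
|z_k|\le\kappa\rho^{k-a}|\xi|+\sum_{j=a+1}^b\rho^{|k-j|}|f_j|,\qquad a<k\le b .
$$

*Proof.* Put $V_k=\sum_{l>k}|z_l|^2$, and suppose for the moment that $f$ vanishes after time $k$. The stages of $z$ after time $k$ may be replaced by any continuation of $x_k$. Optimality and (2.3) therefore give $V_k\le(\kappa^2-1)|x_k|^2$. For $k>a$ we have $|x_k|^2\le|z_k|^2=V_{k-1}-V_k$. Hence

$$
V_k\le\rho^2V_{k-1}\qquad\text{if }k>a\text{ and }f\text{ vanishes after time }k. \tag{2.4}
$$

Let $S$ be the subspace of continuations of $0$ from time $a$, and let $\Pi$ be the orthogonal projector onto $S$. The feasible set is $y+S$, where $y\perp S$ is the solution for $f=0$. Thus $z=y+\Pi f$ for every $f$. The case $f=0$ of the preceding paragraph gives

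$$
|y_k|^2\le V_{k-1}\le\rho^{2(k-1-a)}(\kappa^2-1)|\xi|^2=\kappa^2\rho^{2(k-a)}|\xi|^2 .
$$

Next take $\xi=0$, and let $f_j$ be the only nonzero stage of $f$. Then $V_{j-1}\le|\Pi f|^2\le|f_j|^2$, and (2.4) gives

$$
|(\Pi f)_k|^2\le V_{k-1}\le\rho^{2(k-j)}|f_j|^2,\qquad k\ge j .
$$

So for $k\ge j$ the block $\Pi_{kj}$ has operator norm at most $\rho^{k-j}$ with respect to the stage norms. Since $\Pi$ is self-adjoint and distinct stages are orthogonal, $\Pi_{jk}$ is the adjoint of $\Pi_{kj}$ and has the same norm. The claim follows from $z_k=y_k+\sum_j\Pi_{kj}f_j$. ∎

For general $q$, a point $z$ solves (2.1) exactly when it is feasible and $z-f\perp S$. The solution is therefore linear in $(\xi,q,f)$.

### 2.2. Inequality-constrained problem.

We now return to (1.1). The next hypothesis is contained in [16, Assumption 2.20].

**ASSUMPTION 2.5.** *Problem (1.1) is feasible, and the active set $\mathcal A$ of its solution $z^*$ is regular.*

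Fix KKT multipliers $\lambda^*,\eta^*$ for $z^*$. Thus $\eta^*\ge0$ vanishes outside $\mathcal A$, and $z^*$ is a stationary point of

$$
\tfrac12|z-d|^2+\sum_k\lambda_k^{*T}(A_kx_k+B_ku_k-x_{k+1})-\sum_k\eta_k^{*T}(\widetilde P_{k+1}x_{k+1}+\widetilde C_ku_k-\widetilde q_k). \tag{2.5}
$$

Define $\mu_k=Q_k^{-1}A_k^T\lambda_k^*$ for $n_1<k<n_2$ and $\mu_{n_2}=0$. We regard $\mu_k$ as a state at time $k$.

**LEMMA 2.6.** *Under Assumptions 2.1 and 2.5, we have $|\mu_k|\le D$ for all $k$, where $D$ depends only on $M,\lambda_Q,\lambda_R,\lambda_H,\lambda_C,t$, and $\kappa$.*

*Proof.* By the KKT conditions, $z^*$ solves (2.1) on $[n_1,n_2]$ with $\mathcal I=\mathcal A$, $\xi=x^0$, $f=d$, and $q$ equal to the active rows of $\widetilde q$. Lemma 2.3 gives a feasible point $\bar z$ of this problem with $|\bar z_k|\le c$. Then $z^*-\bar z=\Pi(d-\bar z)$, so Proposition 2.4 and a geometric series give $|z_k^*|\le c$.

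For $k<n_2$, let $w$ be the continuation of $\mu_k$ from time $k$ given by Lemma 2.3, and set $w_j=0$ for $j\le k$. The derivative of (2.5) at $z^*$ in the direction $w$ is zero. The path constraints contribute nothing to it. The dynamics contribute only at step $k$, where the contribution is $-\lambda_k^{*T}A_k\mu_k=-|\mu_k|^2$. Since $w$ has at most $t$ nonzero stages, each of norm at most $c|\mu_k|$, we obtain

$$
|\mu_k|^2=\langle z^*-d,w\rangle\le c\,|\mu_k| .
$$

This proves the bound. ∎

## 3. Lag L receding horizon strategy.

In this section, we define the strategy and bound its error. Let $1\le L<N\le n_2-n_1+1$ and $n_0=\lfloor(n_2-n_1-N+1)/L\rfloor+1$. The horizons $[a_i,b_i]$, $1\le i\le n_0$, are given by

$$
a_i=n_1+(i-1)L,\qquad b_i=a_i+N-1\quad(i<n_0),\qquad b_{n_0}=n_2 .
$$

**DEFINITION 3.1.** *For $\theta=(\xi,\delta)$, let $\mathcal P^i_\theta$ be problem (1.1) posed on $[a_i,b_i]$, with initial state $\xi$ and with $\delta$ in place of $d_{b_i}$.*

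The RHC trajectory $\widetilde z$, with stages $\widetilde z_k=(\widetilde u_{k-1},\widetilde x_k)$, starts from $\widetilde x_{n_1}=x^0$. On horizon $i$, the strategy solves $\mathcal P^i_\theta$ with $\theta=\theta_0(i)$ below. It keeps the first $L$ stages if $i<n_0$, and all stages if $i=n_0$. We compare this parameter with a second one:

$$
\theta_0(i)=(\widetilde x_{a_i},\,d_{b_i}),\qquad \theta_1(i)=(x^*_{a_i},\,d_{b_i}-\mu_{b_i}).
$$

The restriction of $z^*$ to $[a_i,b_i]$ solves $\mathcal P^i_{\theta_1(i)}$. Indeed, restricting (2.5) to this horizon changes only the stationarity equation for $x_{b_i}$, which loses the term $Q_{b_i}\mu_{b_i}$. The shifted reference restores that term, so the KKT conditions hold with the same multipliers. The same equation shows that $\theta_1(i)$ is the parameter of [16, (3.5)].

**ASSUMPTION 3.2.** *For every $i$ and $s\in[0,1]$, let $\theta_s(i)=(1-s)\theta_0(i)+s\theta_1(i)$. Then $\mathcal P^i_{\theta_s(i)}$ has a solution, and its active set is regular.*

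This is contained in [16, Assumptions 3.6 and 3.10]. The latter also asks for uniform controllability of certain subsets of these active sets, which we do not use. It is invoked in the proof of [16, Theorem 3.11] but is not listed in the statement. Section 4 shows that the statement is false without it.

**PROPOSITION 3.3.** *Under Assumptions 2.1, 2.5, and 3.2, the solution $z$ of $\mathcal P^i_{\theta_0(i)}$ satisfies*

$$
|z_k^*-z_k|\le\kappa\rho^{k-a_i}|x^*_{a_i}-\widetilde x_{a_i}|+\rho^{b_i-k}|\mu_{b_i}|,\qquad a_i<k\le b_i. \tag{3.1}
$$

*Proof.* Let $z(s)$ be the unique solution of $\mathcal P^i_{\theta_s(i)}$. For each index set $\mathcal I$ that is the active set of some $z(s)$, let $J_{\mathcal I}$ be the set of $s\in[0,1]$ for which $\mathcal P^i_{\theta_s(i)}$ has a KKT point $(z,\lambda,\eta)$ with the constraints in $\mathcal I$ tight and $\eta=0$ outside $\mathcal I$. Complementarity is then automatic, so these conditions are finitely many affine equations and weak inequalities in $(s,z,\lambda,\eta)$. Hence $J_{\mathcal I}$ is the projection of a polyhedron onto the $s$-axis, and so it is a closed interval.

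These finitely many intervals cover $[0,1]$. Their endpoints divide $[0,1]$ into pieces $[s,s']$, each lying in a single $J_{\mathcal I}$. On such a piece, $z(s)$ and $z(s')$ solve (2.1) with the same regular $\mathcal I$ and the same $q$. By linearity, $z(s')-z(s)$ solves (2.1) with $q=0$, with $\xi=(s'-s)(x^*_{a_i}-\widetilde x_{a_i})$, and with $f$ vanishing except for $f_{b_i}=-(s'-s)\mu_{b_i}$. Proposition 2.4 bounds $|z_k(s')-z_k(s)|$ by $s'-s$ times the right-hand side of (3.1). Sum over the pieces and use $z_k(1)=z^*_k$. ∎

We can now prove the main result.

**THEOREM 3.4.** *Suppose that Assumptions 2.1, 2.5, and 3.2 hold, that $\kappa\rho^L<1$, and that $N>L$. Then, for $n_1\le k<n_2$,*

$$
\|x^*_{k+1}-\widetilde x_{k+1}\|,\ \|u_k^*-\widetilde u_k\|\ \le\ \frac{D}{\sqrt{\min(\lambda_Q,\lambda_R)}}\left(1+\frac{\kappa}{1-\kappa\rho^L}\right)\rho^{N-L-1}. \tag{3.2}
$$

*The constants $\kappa$, $\rho$, and $D$ of Section 2 can be chosen independently of $L$, $N$, $n_1$, and $n_2$.*

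*Proof.* Put $e_i=|x^*_{a_i}-\widetilde x_{a_i}|$ and $\varepsilon=D\rho^{N-L-1}$. Suppose that stage $k$ is kept from horizon $i$. If $i<n_0$, then $b_i-k\ge N-L-1$. If $i=n_0$, then $\mu_{b_i}=0$. In both cases, Proposition 3.3 and Lemma 2.6 give

$$
|z_k^*-\widetilde z_k|\le\kappa\rho^{k-a_i}e_i+\varepsilon. \tag{3.3}
$$

For $i<n_0$, the choice $k=a_i+L$ yields $e_{i+1}\le\kappa\rho^Le_i+\varepsilon$. Since $e_1=0$, we have $e_i\le\varepsilon/(1-\kappa\rho^L)$ for all $i$. Substitute this into (3.3), and use $Q_k\succeq\lambda_QI$ and $R_k\succeq\lambda_RI$. ∎

Appendix A checks that Theorem 3.4 implies the bound of [16] with the rate and the range of lags stated there.

## 4. An example.

In this section, we show that the controllability part of Assumption 3.2 cannot be omitted. Fix any $1\le L<N$, and take $n_1=0$ and $n_2=T\ge N+L$. Consider the scalar problem with $Q_k=R_k=1$ and

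$$
x_{k+1}=2x_k+u_k,\qquad x_0=1,\qquad u_k\ge-1-\gamma,\qquad d_k=2\ \ (k<T),\qquad d_T=0 .
$$

The number $\gamma\in(0,1)$ is chosen below. The KKT conditions hold with $x_k^*=1$, $u_k^*=-1$, $\lambda_k^*=1$, and no active constraint. Thus Assumptions 2.1 and 2.5 hold with $M=2$ and $\lambda_Q=\lambda_R=\lambda_H=\lambda_C=t=1$. Every subproblem is feasible, and every index set satisfies the rank condition, because $H_k=1$ whenever the constraint is selected. All the hypotheses listed in the statement of [16, Theorem 3.11] are therefore met.

Solve the first subproblem, on $[0,b]$ with $b=N-1$, without its inequality constraint. In terms of $y_k=x_k-1$ and $v_k=u_k+1$, the optimality conditions are

$$
y_0=0,\qquad y_{k+1}=2y_k+v_k,\qquad 2v_k=y_k+v_{k-1}\ \ (0<k<b),\qquad y_b+v_{b-1}=2 .
$$

The first three relations make each $v_k$ and $y_{k+1}$ a positive multiple of $v_0$, and the last forces $v_0>0$. This solution satisfies the inequality constraint for every $\gamma>0$, so it is the one that RHC uses. Moreover, $0<y_L\le y_b<2$, and $y_L$ depends on neither $\gamma$ nor $T$.

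Choose $\gamma=y_L/2$, so that $\widetilde x_L-1-\gamma=\gamma$. Every feasible step satisfies $x_{k+1}-1-\gamma\ge2(x_k-1-\gamma)$. Hence

$$
\widetilde x_k-x_k^*\ge2^{k-L}\gamma,\qquad L\le k\le T,
$$

and no error bound independent of $T$ can hold.

## 5. Conclusions.

The theorem of Xu and Anitescu follows from one estimate on an orthogonal projector. Controllability provides a cheap continuation of every state, which makes the tail cost contract, and self-adjointness reverses the direction of time. We used this estimate once to bound the adjoint terms of the full problem and once to compare each subproblem with the full problem. Like the original, our result requires a sufficiently large lag and regular active sets along the comparison segments. It makes no claim for lags with $\kappa\rho^L\ge1$.

## Appendix A. Comparison of constants.

This appendix is not needed for the proof of Theorem 3.4. Write $\rho_0$ for the rate in [16]. The bound stated there, for lags with $Z_1\rho_0^L<1$, is

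$$
C_dZ_2\left(1+\frac{Z_1}{1-Z_1\rho_0^L}\right)\rho_0^{N-L-1}. \tag{A.1}
$$

Here $\rho_0=(1+\lambda_Q/\beta)^{-1/2}$, $Z_1\ge\sqrt{\beta/\lambda_Q}$, $Z_2>0$, and $C_d$ is some constant independent of $N,n_1,n_2$. The number $\beta>\lambda_Q$ is a common bound on the Riccati matrices of the index sets in use. Equivalently, with $\hat H_j=(H_jR_j^{-1}H_j^T)^{-1}$,

$$
\min_v\ \sum_{j=k}^{b-1}\Big[v_j^TR_jv_j+x_j^T(Q_j+E_j^T\hat H_jE_j)x_j\Big]+x_b^TQ_bx_b\ \le\ \beta\|\xi\|^2, \tag{A.2}
$$

where $x_k=\xi$ and $x_{j+1}=\hat A_jx_j+\hat B_jv_j$.

Insert the minimizer of (A.2) into (2.2) with $q=0$. This gives a continuation $w$ of $\xi$ with the same states and with controls $u_j=(I-G_jH_j)v_j-G_jE_jx_j$. The matrix $G_jH_j$ is the $R_j$-orthogonal projector onto the range of $G_j$, and $G_j^TR_jG_j=\hat H_j$. Therefore

$$
u_j^TR_ju_j\le v_j^TR_jv_j+x_j^TE_j^T\hat H_jE_jx_j .
$$

Summing and using (A.2), we find $|\xi|^2+|w|^2\le\beta\|\xi\|^2\le(\beta/\lambda_Q)|\xi|^2$. In (2.3) we may thus take

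$$
\kappa=\sqrt{\beta/\lambda_Q}\le Z_1,\qquad\text{which gives}\qquad \rho=\sqrt{1-\lambda_Q/\beta}<\rho_0 .
$$

Every lag with $Z_1\rho_0^L<1$ then satisfies $\kappa\rho^L<1$, and (3.2) implies the bound (A.1) with $C_d=D/\big(Z_2\sqrt{\min(\lambda_Q,\lambda_R)}\big)$.
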